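# Shapley Values: A Stable Converse of Additive Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling PermutationSHAP averages marginal contributions along random orderings of the features. If the value function is a sum of terms on disjoint groups of features, then the total credit of each group does not depend on the ordering. Mayer and Wüthrich proved this additive recovery property and proposed to use it for finding the groups. We ask what follows if the totals agree only for most orderings, or only approximately. Suppose two independent orderings give different totals with probability $\varepsilon\le 1/10$. We prove that the value function then coincides with an additive one outside a set of coalitions of KernelSHAP weight $O(\varepsilon)$. The value function is arbitrary, and the constant depends neither on the number $q$ of features nor on the number of groups. We also prove a mean square version with constant 2, and we show that the covariance matrix of PermutationSHAP lies between $L$ and $(q+1)L$ for an explicit graph Laplacian $L$. Under paired sampling, the same statements hold after removing a complement-invariant part of the value function.

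## 1 Introduction

Sampling approximations of Shapley values are a standard tool for explaining predictions. Mayer–Wüthrich [18] observed that their sampling noise carries information about the interactions in the model. This paper quantifies that information.

Let $\mathcal Q=\{1,\dots,q\}$, $q\ge2$, be the set of players, and let $\nu$ be a real value function on the coalitions $S\subseteq\mathcal Q$, with $\nu(\emptyset)=0$. We write $\Delta_jf(S)=f(S\cup\{j\})-f(S\setminus\{j\})$. Fix a partition of $\mathcal Q$ into groups $A_1,\dots,A_K$. A value function is called *additive* if it has the form
$$\mu(S)=\sum_{k=1}^K\mu_k(S\cap A_k).$$

**PermutationSHAP.** For a permutation $\pi$, let $C_{\pi,j}$ be the set of players preceding $j$. The marginal vector $B_\pi\in\mathbb R^q$ and the vector of group totals $X_\pi\in\mathbb R^K$ are given by
$$B_{\pi,j}=\Delta_j\nu(C_{\pi,j}),\qquad X_{\pi,k}=\sum_{j\in A_k}B_{\pi,j}.$$
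Throughout, $\pi$ is uniformly distributed. The Shapley values are $\mathbb E[B_\pi]$, and Sampling PermutationSHAP averages independent copies of $B_\pi$; see Castro et al. [4]. We set $V=\operatorname{Var}(B_\pi)$.

**KernelSHAP.** We measure distances with the weights of Lundberg–Lee [17], scaled as
$$w(S)=\frac{q}{\binom q{|S|}\,|S|\,(q-|S|)},\qquad \emptyset\ne S\subsetneq\mathcal Q .$$
Dividing by their total mass $2\sum_{s=1}^{q-1}1/s\sim2\log q$ gives the sampling distribution of KernelSHAP. Define
$$d_0(\nu)=\min_\mu\sum_Sw(S)\,\mathbb 1\{\nu(S)\ne\mu(S)\},\qquad d_2(\nu)^2=\min_\mu\sum_Sw(S)\,(\nu(S)-\mu(S))^2.$$
Both minima run over the additive $\mu$ with $\mu(\emptyset)=0$ and $\mu(\mathcal Q)=\nu(\mathcal Q)$. If all groups are singletons, $d_2(\nu)^2$ is the residual sum of squares of exact KernelSHAP.

**Additive recovery.** If $\nu$ is additive, then $X_\pi$ does not depend on $\pi$ [18, Section 4]; the name of this property goes back to Apley–Zhu [1]. Mayer–Wüthrich suggest reading it backwards, and inferring the groups from totals that repeat or from blocks in the covariance matrix. A sample, however, can only show that the totals usually agree, or that they vary little. The inference therefore needs a stable converse. This is not automatic, because each total is a long signed sum in which interactions can cancel.

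**Contributions.**

1. Our main result is that $d_0(\nu)\le c\,\varepsilon$ whenever two independent permutations give different group totals with probability $\varepsilon\le1/10$. The constant $c$ is absolute, and the linear rate is optimal.
2. We give an exact formula for $V$. It implies $L\preceq V\preceq(q+1)L$ for the Laplacian $L$ of an interaction graph, and both constants are sharp.
3. We prove that $d_2(\nu)$ is at most twice the sum of the standard deviations of the group totals. No constant below $1/\sqrt2$ is possible.
4. We determine what these diagnostics miss under paired sampling.

We add some remarks on earlier work. The closest results are the direct sum tests of David et al. [7], Dinur–Golubev [9], Bogdanov–Wang [3], Bogdanov–Prakriya [2] and Westover et al. [22]. They evaluate the function on specially designed configurations, and they certify additivity under a fixed product measure. As stand-alone tests they are cheaper than a permutation. But the uniform measure on coalitions concentrates on sizes $q/2\pm O(\sqrt q)$, which have $w$-weight $O(q^{-1/2})$. Applying such a test at other densities yields a different additive function for each density. Our theorems use only the output of PermutationSHAP, and they produce one additive function for all sizes. At a fixed density we use an agreement lemma of the type proved by Dinur–Steurer [10] and Dinur et al. [8]. The reduction to that lemma and the gluing across densities are the new steps.

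Kargin [15] studies the diagonal of $V$. The Shapley residuals of Kumar et al. [16], which build on Stern–Tettenhorst [21], measure non-additivity through a least squares problem on the whole cube. Hooker [14] and Fruth et al. [11] find additive structure from the functional ANOVA under one input distribution. The recent paper [23] groups features by the covariance of exact Shapley values across inputs, which is a different matrix from $V$.

**Organization.** Section 2 states the main theorem. Section 3 studies the covariance matrix, Section 4 gives the mean square bound, and Section 5 treats paired sampling. Section 6 concludes. The longer proofs are in the appendix.

## 2 Group totals that usually agree

For independent permutations $\pi,\pi'$, set $\varepsilon=\mathbb P(X_\pi\ne X_{\pi'})$.

**Theorem 2.1.** *There is an absolute constant $c$ such that, for every value function and every partition with $\varepsilon\le1/10$,*
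$$d_0(\nu)\le c\,\varepsilon .$$
*One can take $c=11200$.*

Thus $\nu$ differs from a fixed additive function on a random KernelSHAP coalition with probability $O(\varepsilon/\log q)$. We have not optimized $c$.

The theorem says how many agreeing permutations are enough, also when the groups are chosen after seeing the sample.

**Corollary 2.2.** *Let $\gamma,\beta\in(0,1)$, and draw $n\ge2$ independent permutations.*

*(a) Fix a partition with $d_0(\nu)>\gamma$. If $n\ge(2c/\gamma)\log(1/\beta)$, then all $n$ vectors of group totals coincide with probability at most $\beta$.*

*(b) Let $n\ge1+(4c/\gamma)(q+\log(1/\beta))$. With probability at least $1-\beta$, every partition whose $n$ vectors of group totals coincide satisfies $d_0(\nu)\le\gamma$.*

**Example 2.3 (the rate is optimal).** Let $q\ge3$, take the groups $\{1\}$ and $\{2,\dots,q\}$, and set $\nu(S)=\mathbb 1\{S=\{1\}\}$. The totals vanish unless player 1 comes first, so $\varepsilon\le2/q$.

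An additive $\mu$ with $\mu(\emptyset)=0$ satisfies $\mu(\{1,j\})=\mu(\{1\})+\mu(\{j\})$. Hence it differs from $\nu$ at $\{1\}$, or else at one of $\{j\},\{1,j\}$ for every $j\ge2$. The first case costs weight $1/(q-1)$, and the second at least $1/(q-2)$. Therefore $d_0(\nu)=1/(q-1)\ge\varepsilon/2$. ■

**Remarks 2.4.**

- Some upper limit on $\varepsilon$ is needed. With singleton groups, $\mu$ has $q-1$ free parameters, so it matches a generic $\nu$ on at most $q-1$ non-trivial coalitions. These have total weight at most 1, and $d_0(\nu)$ is of order $\log q$.
- The conclusion is one-sided. For even $q$, perturbing an additive function on all coalitions of size $q/2$ gives $d_0\le4/q$, although every permutation meets the perturbation.

## 3 The covariance matrix

Under $\mathbb P_t$, $0<t<1$, let $S$ contain each player independently with probability $t$. Put $Z_j=\mathbb 1\{j\in S\}$, $\sigma(t)=t(1-t)$ and $\Delta_U=\prod_{j\in U}\Delta_j$. The ANOVA expansion of $\nu$ under $\mathbb P_t$ is
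$$\nu(S)=\sum_{U\subseteq\mathcal Q}D_U(t)\prod_{j\in U}(Z_j-t),\qquad D_U(t)=\mathbb E_t[\Delta_U\nu].\tag{3.1}$$
Its terms are orthogonal, and the term $U\neq\emptyset$ has variance $D_U^2\sigma^{|U|}$. We aggregate these variances over $t$ by setting
$$\theta_U=\theta_U(\nu)=\int_0^1D_U(t)^2\sigma(t)^{|U|-1}\,dt .$$
The *interaction graph* joins $i\ne j$ with weight $\ell_{ij}=\sum_{U\ni i,j}\theta_U/|U|$. Writing $\bar u_U$ for the mean of $u\in\mathbb R^q$ over $U$, its Laplacian $L$ satisfies
$$u^\top Lu=\sum_{i<j}\ell_{ij}(u_i-u_j)^2=\sum_{U\ne\emptyset}\theta_U\sum_{j\in U}(u_j-\bar u_U)^2.\tag{3.2}$$

**Theorem 3.1.** *Let $\kappa(s,t)=\min(s,t)-st$ and $G_U=\sum_{j\notin U}(u_j-\bar u_U)D_{U\cup\{j\}}$. For every $u\in\mathbb R^q$,*
$$u^\top Vu=u^\top Lu+\sum_{U\ne\emptyset}\int_0^1\!\!\int_0^1G_U(s)G_U(t)\,\kappa(s,t)^{|U|}\,ds\,dt .\tag{3.3}$$
*Each double integral is non-negative, and $L\preceq V\preceq(q+1)L$.*

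The lower bound limits the cancellation mentioned in the introduction. Call $U$ *crossing* if it meets at least two groups. For such a set, the numbers $a_k=|U\cap A_k|$ satisfy $\sum_ka_k(|U|-a_k)/|U|\ge1$. Hence
$$\sum_{U\text{ crossing}}\theta_U\le\sum_k\mathbf 1_{A_k}^\top L\mathbf 1_{A_k}\le\sum_k\operatorname{Var}(X_{\pi,k}).\tag{3.4}$$

**Corollary 3.2.** *(a) The matrix $V$ is block-diagonal for a partition if and only if $\nu$ is additive for it.*

*(b) Assume all $V_{jj}>0$, and let $\lambda$ be the second smallest eigenvalue of the correlation matrix of $B_\pi$. Let $v$ be a corresponding eigenvector orthogonal to $(\sqrt{V_{jj}})_j$, and put $u_j=v_j/\sqrt{V_{jj}}$. Then some threshold on $u$ splits the players into non-empty groups $A_1,A_2$ with*
$$\sum_{U\text{ crossing}}\theta_U\le\sqrt{8\lambda}\,\min_{k=1,2}\sum_{j\in A_k}V_{jj}.$$

**Proof.** (a) Efficiency gives $V\mathbf 1=0$. So if $V$ is block-diagonal, then $V\mathbf 1_{A_k}=0$ for all $k$, and by (3.4) the expansion (3.1) has no crossing terms. Conversely, for additive $\nu$ the contributions in a group depend only on the relative order of that group, and these orders are independent.

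(b) We use the sweep form of Cheeger's inequality [6]. Suppose the masses $m_j\ge L_{jj}$ are positive, $u\ne0$, $\sum_jm_ju_j=0$ and $u^\top Lu\le\lambda\sum_jm_ju_j^2$. Then some non-trivial threshold set $A$ has $\mathbf 1_A^\top L\mathbf 1_A\le\sqrt{2\lambda}\min\{m(A),m(A^c)\}$. Since $L\preceq V$, the hypotheses hold for $m_j=V_{jj}$. The first inequality in (3.4) gives the claim. □

**Example 3.3 (both constants are sharp).** Let $q=4$, $\nu=(Z_1-Z_2)(Z_3-Z_4)$ and $u=\mathbf 1_{\{1,2\}}$. Four pairs have $\theta_U=1/6$, and all $G_U$ vanish. Thus $u^\top Vu=u^\top Lu=1/3$.

Next, let $q$ be arbitrary and $\nu(S)=\binom{|S|}2$. Then $B_\pi$ is a uniform permutation of $(0,\dots,q-1)$, and $\ell_{ij}=1/12$. With $P=I-\mathbf 1\mathbf 1^\top/q$, we get $L=qP/12$ and $V=q(q+1)P/12=(q+1)L$. ■

## 4 Group totals of small variance

Let $s_k$ be the standard deviation of $X_{\pi,k}$. After $n$ permutations, $s_k/\sqrt n$ is the Monte Carlo standard error of the credit of group $k$. Inequality (3.4) controls an additive approximation that may change with $t$. The next result gives a single one.

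**Theorem 4.1.** *For every value function and every partition,*
$$d_2(\nu)\le2\sum_{k=1}^Ks_k.\tag{4.1}$$
*Moreover, there are an additive $\mu$ and a function $g$ of the coalition size such that*
$$\sum_Sw(S)\big(\nu(S)-\mu(S)-g(|S|)\big)^2\le10\sum_{k=1}^Ks_k^2.\tag{4.2}$$

**Example 4.2 (Example 3.3, revisited).** In the first game, take the groups $\{1,2\}$ and $\{3,4\}$. Under every $\mathbb P_t$, the function $\nu$ is orthogonal to all additive functions. So $d_2(\nu)^2=2/3$, while $s_1^2=s_2^2=1/3$.

In the second game, take singleton groups. The best fit is given by the Shapley values [17], and its residual is $-|S|(q-|S|)/2$. So $d_2(\nu)^2=q^2(q^2-1)/24$, while $s_k^2=(q^2-1)/12$.

In both cases $d_2(\nu)=\sum_ks_k/\sqrt2$. Hence (4.1) is optimal up to a factor $2\sqrt2$. The second game also shows that (4.2) fails without $g$, whatever the constant. ■

## 5 Paired sampling

Paired-Sampling PermutationSHAP uses $(B_\pi+B_{\rho(\pi)})/2$, where $\rho(\pi)$ is the reversal of $\pi$. This is the marginal vector along $\pi$ of
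$$\nu^\circ(S)=\tfrac12\big(\nu(S)+\nu(\mathcal Q)-\nu(\mathcal Q\setminus S)\big).$$
The difference $\nu-\nu^\circ$ is *even*: it takes the same value on $S$ and on $\mathcal Q\setminus S$. That pairing filters out the even part is known; see Fumagalli et al. [12].

The asymptotic covariance matrix $\Sigma$ of [18] is therefore the matrix $V$ of $\nu^\circ$. All results above hold for paired sampling with $\nu^\circ$ in place of $\nu$.

**Corollary 5.1.** *The matrix $\Sigma$ is block-diagonal for a partition if and only if $\nu$ is the sum of an additive and an even function.*

**Proof.** By Corollary 3.2, $\Sigma$ is block-diagonal exactly when $\nu^\circ$ is additive. In that case $\nu=\nu^\circ+(\nu-\nu^\circ)$ has the stated form. Conversely, the map $\nu\mapsto\nu^\circ$ preserves additivity and sends even functions to constants. □

The identification of clusters from $\Sigma$ proposed in [18] thus needs a proviso. For instance, $\nu=\prod_{j=1}^4(2Z_j-1)-1$ couples four players and has $\Sigma=0$. The remedy costs no evaluations: apply the diagnostics to the vectors $B_\pi$ before averaging them with their reversals.

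## 6 Conclusions

Additive recovery has a converse that is stable in every dimension. If the group totals of PermutationSHAP usually agree, the value function equals an additive function on most KernelSHAP coalitions. If they have small variance, it is close to an additive function in the KernelSHAP norm. The covariance matrix dominates the Laplacian of an interaction graph, which gives a guarantee for splitting the features along its second eigenvector. Pairing hides exactly the even part of the value function. The best constants in Theorems 2.1 and 4.1 remain open.

## References

[1] Apley, D.W., Zhu, J. (2020). Visualizing the effects of predictor variables in black box supervised learning models. *J. R. Stat. Soc. B* 82.

[2] Bogdanov, A., Prakriya, G. (2021). Direct sum and partitionability testing over general groups. *ICALP*.

[3] Bogdanov, A., Wang, B. (2020). Learning and testing variable partitions. arXiv:2003.12990.

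[4] Castro, J., Gómez, D., Tejada, J. (2009). Polynomial calculation of the Shapley value based on sampling. *Comput. Oper. Res.* 36.

[5] Chen, M.-F., Wang, F.-Y. (1997). Estimation of spectral gap for elliptic operators. *Trans. Amer. Math. Soc.* 349.

[6] Chung, F. (1997). *Spectral Graph Theory*. AMS.

[7] David, R., Dinur, I., Goldenberg, E., Kindler, G., Shinkar, I. (2017). Direct sum testing. *SIAM J. Comput.* 46.

[8] Dinur, I., Filmus, Y., Harsha, P. (2017). Agreement tests on graphs and hypergraphs. arXiv:1711.09426.

[9] Dinur, I., Golubev, K. (2019). Direct sum testing: the general case. arXiv:1904.12747.

[10] Dinur, I., Steurer, D. (2014). Direct product testing. *CCC*.

[11] Fruth, J., Roustant, O., Kuhnt, S. (2014). Total interaction index: a variance-based sensitivity index for second-order interaction screening. *J. Statist. Plann. Inference* 147.

[12] Fumagalli, F., Butler, L., Kang, J.S., Ramchandran, K., Witter, R.T. (2026). An odd estimator for Shapley values. arXiv:2602.01399.

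[13] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

[14] Hooker, G. (2004). Discovering additive structure in black box functions. *KDD*.

[15] Kargin, V. (2003). Uncertainty of the Shapley value. arXiv:math/0303379.

[16] Kumar, I.E., Scheidegger, C., Venkatasubramanian, S., Friedler, S. (2021). Shapley residuals: quantifying the limits of the Shapley value for explanations. *NeurIPS*.

[17] Lundberg, S.M., Lee, S.-I. (2017). A unified approach to interpreting model predictions. *NeurIPS*.

[18] Mayer, M., Wüthrich, M.V. (2025). Shapley values: paired-sampling approximations. arXiv:2508.12947.

[19] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[20] Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

[21] Stern, A., Tettenhorst, A. (2019). Hodge decomposition and the Shapley value of a cooperative game. *Games Econom. Behav.* 113.

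[22] Westover, A., Yu, E., Zheng, K. (2024). New direct sum tests. arXiv:2409.10464.

[23] *When do attribution graphs recover model interactions? A held-out audit for feature modules* (2026). arXiv:2612.25463.

## A Proofs

### A.1 Tools

As in Owen [20], generate $\pi$ by sorting independent uniform arrival times $T_1,\dots,T_q$ in $(0,1)$. The set $\{j:T_j<t\}$ has law $\mathbb P_t$. Conditioning on $T_j$ shows that a function $f$ of $S\setminus\{j\}$ satisfies
$$\mathbb E[f(C_{\pi,j})]=\int_0^1\mathbb E_t[f]\,dt.\tag{A.1}$$
The Beta integral gives, for $f\ge0$ with $f(\emptyset)=f(\mathcal Q)=0$,
$$\int_0^1\mathbb E_t[f]\,\frac{dt}{\sigma(t)}=\sum_Sw(S)f(S).\tag{A.2}$$
For any other $f\ge0$ the left side is infinite. A finite bound on it therefore enforces the constraints on $\mu(\emptyset)$ and $\mu(\mathcal Q)$.

We also use the Poincaré inequality and the Margulis–Russo formula [19, Chapter 8], applied to the players outside a set $A$:
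$$\mathbb E_t\big\|f-\mathbb E_t[f\mid S\cap A]\big\|^2\le\sigma(t)\sum_{j\notin A}\mathbb E_t\|\Delta_jf\|^2,\tag{A.3}$$
$$\frac d{dt}\mathbb E_t[f\mid S\cap A=R]=\frac1{1-t}\,\mathbb E_t\Big[\sum_{j\notin S\cup A}\Delta_jf(S)\,\Big|\,S\cap A=R\Big].\tag{A.4}$$
Inequality (A.3) extends to Hilbert space valued $f$ by summing over coordinates.

The first lemma is used to remove the dependence on $t$. Its constant does not depend on $|A|$.

**Lemma A.1.** *For $j\in A$, let $g_j\ge0$ be a function of $S\setminus\{j\}$. For $R\subseteq A$, let $\Lambda_R\in C^1[0,1)$ satisfy*
$$|\Lambda_R'(t)|\le\frac1{1-t}\sum_{j\in A\setminus R}\mathbb E_t[g_j\mid S\cap A=R].$$
*Then there are constants $m_R$ with*
$$\int_0^1\mathbb E_t\big[(\Lambda_{S\cap A}(t)-m_{S\cap A})^2\big]\frac{dt}{\sigma(t)}\le4\sum_{j\in A}\int_0^1\mathbb E_t[g_j^2]\,dt .$$

**Proof.** Fix $R$, and put $a=|R|$ and $b=|A\setminus R|$. If $b=0$, then $\Lambda_R$ is constant, and we let $m_R$ be its value. For $b\ge1$ we use the test function method of Chen–Wang [5]. Set
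$$\psi(t)=(b-\tfrac12)\,t(1-t)^{-1/2}-a(1-t)^{1/2},\qquad W(t)=t^a(1-t)^{b-1/2}.$$
Differentiation gives
$$W'(t)=-\psi(t)\,t^{a-1}(1-t)^{b-1},\qquad\psi'(t)\ge\tfrac b4(1-t)^{-3/2}.$$
Let $t_0\in[0,1)$ be the zero of $\psi$, and put $m_R=\Lambda_R(t_0)$. By Cauchy–Schwarz,
$$(\Lambda_R(t)-m_R)^2\le\psi(t)\int_{t_0}^t\frac{\Lambda_R'(s)^2}{\psi'(s)}\,ds.$$
We integrate and exchange the order of integration on each side of $t_0$. We have $W(1)=0$, and also $W(0)=0$ whenever $t_0>0$. Therefore
$$\begin{aligned}\int_0^1(\Lambda_R-m_R)^2\,t^{a-1}(1-t)^{b-1}dt&\le\int_0^1(\Lambda_R')^2\frac W{\psi'}\,dt\le\frac4b\int_0^1(\Lambda_R')^2\,t^a(1-t)^{b+1}dt\\&\le4\sum_{j\in A\setminus R}\int_0^1t^a(1-t)^{b-1}\,\mathbb E_t[g_j^2\mid S\cap A=R]\,dt.\end{aligned}$$
The last step uses the hypothesis and Cauchy–Schwarz. Now sum over $R$. The weight on the left is $\mathbb P_t(S\cap A=R)/\sigma(t)$, and the weight on the right is $\mathbb P_t(S\cap(A\setminus\{j\})=R)$. □

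The second lemma is a form of the direct product theorem with plurality decoding [10, 8]. We need it for general product measures, so we include a proof. A dichotomy followed by an induction is also used in [22].

**Lemma A.2.** *Let $x=(x_1,\dots,x_K)$ have independent coordinates with finite ranges, and let $y$ be an independent copy. Suppose $h=(h_1,\dots,h_K)$ satisfies*
$$\mathbb P\big(h_I(x)\ne h_I(x_I,y_{I^c})\big)\le\alpha\qquad\text{for all }I\subseteq\{1,\dots,K\}.$$
*Call $k$ bad at $x$ if $\mathbb P_y\big(h_k(x_k,y_{-k})\ne h_k(x)\big)>1/4$. Then some index is bad with probability at most $416\alpha$.*

**Proof.** Whether $k$ is bad at $x$ depends only on $(x_k,h_k(x))$. Let $p_m$ be the probability that some $k\le m$ is bad. Markov's inequality gives $p_m\le p_{m-1}+4\alpha$.

Let $I$ be an independent, uniformly distributed subset of $\{1,\dots,K\}$. Let $\mathcal E$ be the event that

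- $x$ has a bad index $\le m$, and the smallest one, $k$, lies in $I$;
- $y$ has no bad index $\le m$;
- $h_k(x_k,y_{-k})\ne h_k(x)$.

Then $\mathbb P(\mathcal E)\ge\frac12p_m(\frac14-p_m)$.

Put $z=(x_I,y_{I^c})$ and $z'=(y_I,x_{I^c})$. The variables $z,z',I$ are independent, and $z,z'$ have the law of $x$. Outside an event of probability at most $2\alpha$, we have $h_I(z)=h_I(x)$ and $h_{I^c}(z)=h_{I^c}(y)$.

Suppose these two identities and $\mathcal E$ hold. Then $k$ is also the smallest bad index $k(z)$ of $z$. For $J=I^c\cup\{k(z)\}$ we have $(z_J,z'_{J^c})=(x_k,y_{-k})$, and hence $h_J(z)\ne h_J(z_J,z'_{J^c})$. For fixed $z,z'$, the map $I\mapsto J$ is injective on the sets containing $k(z)$. So this case has probability at most
$$2^{-K}\sum_J\mathbb P\big(h_J(z)\ne h_J(z_J,z'_{J^c})\big)\le\alpha.$$
We conclude that $p_m(\frac14-p_m)\le6\alpha$.

The claim is trivial if $\alpha>1/416$. Otherwise, $p_{m-1}\le48\alpha$ implies $p_m\le52\alpha\le1/8$, and then the last inequality gives $p_m\le48\alpha$. Induction from $p_0=0$ finishes the proof. □

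### A.2 Proof of Theorem 2.1

*Step 1: a martingale of distributions.* Let $k(j)$ be the index of the group of $j$, and let $e_k$ be the unit vectors of $\mathbb R^K$. Given that $\pi$ starts with the players of $S$, let $\varphi_S$ be the probability mass function of the remaining totals $\sum_{j\notin S}B_{\pi,j}e_{k(j)}$. We regard it as an element of $\ell^2(\mathbb R^K)$. For $j\notin S$, define
$$\varphi_{S,j}(y)=\varphi_{S\cup\{j\}}\big(y-\Delta_j\nu(S)\,e_{k(j)}\big),\qquad\delta_j(S)=\varphi_{S,j}-\varphi_S,$$
and put $\delta_j(S\cup\{j\})=\delta_j(S)$. The next player is uniform outside $S$, so
$$\sum_{j\notin S}\delta_j(S)=0.\tag{A.5}$$

Reveal $\pi$ one player at a time. The conditional mass function of $X_\pi$ is then a martingale in $\ell^2(\mathbb R^K)$. It starts at $\varphi_\emptyset$, with $\|\varphi_\emptyset\|^2=1-\varepsilon$, and it ends at a point mass. Its increment when $j$ joins $S$ is a translate of $\delta_j(S)$. Orthogonality of the increments and (A.1) give
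$$\varepsilon=\sum_j\int_0^1\mathbb E_t\|\delta_j\|^2dt=\int_0^1\eta(t)\frac{dt}{\sigma(t)},\qquad\text{where }\eta(t)=\sigma(t)\sum_j\mathbb E_t\|\delta_j\|^2.\tag{A.6}$$

Let $M(S)=\max_y\varphi_S(y)$, and let $h(S)\in\mathbb R^K$ be a maximizer. The remaining contributions telescope, so
$$\sum_kh_k(S)=\nu(\mathcal Q)-\nu(S).\tag{A.7}$$
It remains to show that, for most $S$, every $h_k(S)$ is determined by $S\cap A_k$.

*Step 2: a fixed density $t$.* Conditioning on the arrivals before time $t$ writes $\varphi_\emptyset$ as a mixture of translates of $\varphi_S$, with $S\sim\mathbb P_t$. Hence
$$\mathbb E_t[M]\ge M(\emptyset)\ge\|\varphi_\emptyset\|^2\ge0.9 .$$
Put $N=(M-\frac12)_+$. Since $|\Delta_jN|\le|\Delta_jM|\le\|\delta_j\|$, inequality (A.3) bounds the variances of both $M$ and $N$ by $\eta(t)$.

For $I\subseteq\{1,\dots,K\}$, let $A_I=\bigcup_{k\in I}A_k$ and $\Gamma_I(S)=N(S)\,\mathbb 1_{\{h_I(S)\}}\in\ell^2(\mathbb R^I)$. We claim that
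$$\|\Delta_j\Gamma_I\|\le\|\delta_j\|\qquad\text{for }j\notin A_I.$$
To see this, let $j\notin S$. The functions $(\varphi_S-\frac12)_+$ and $(\varphi_{S,j}-\frac12)_+$ are at distance at most $\|\delta_j(S)\|$. They are single masses $N(S)$ and $N(S\cup\{j\})$, located at $h(S)$ and $h(S\cup\{j\})+\Delta_j\nu(S)e_{k(j)}$. Projecting both locations to $\mathbb R^I$ removes the shift. It does not increase the distance, because $(a-b)^2\le a^2+b^2$ for $a,b\ge0$. This proves the claim.

Obtain $S'$ from $S$ by resampling the players outside $A_I$, and let $\mathcal E=\{h_I(S)\ne h_I(S')\}$. By symmetry and (A.3),
$$2\,\mathbb E_t[N(S)^2\mathbb 1_{\mathcal E}]\le\mathbb E_t\|\Gamma_I(S)-\Gamma_I(S')\|^2\le2\eta(t).$$
Since $\mathbb E_t[N]\ge0.4$, the triangle inequality in $L^2$ gives
$$0.4\,\mathbb P_t(\mathcal E)^{1/2}\le\mathbb E_t[N^2\mathbb 1_{\mathcal E}]^{1/2}+\operatorname{Var}_t(N)^{1/2}\le2\eta(t)^{1/2}.$$
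So Lemma A.2 applies to $x_k=S\cap A_k$ with $\alpha=25\eta(t)$. Some index is bad with probability at most $10400\,\eta(t)$.

The groups are independent under $\mathbb P_t$, so $\sum_k\operatorname{Var}_t(\mathbb E_t[M\mid S\cap A_k])\le\operatorname{Var}_t(M)\le\eta(t)$. By Chebyshev's inequality, some $\mathbb E_t[M\mid S\cap A_k]$ is below $0.85$ with probability at most $400\,\eta(t)$.

For $x\in\mathbb R$ and $R\subseteq A_k$, define
$$M_{k,x}(S)=\max_{y:\,y_k=x}\varphi_S(y),\qquad a_{k,R}(x,t)=\mathbb E_t[M_{k,x}\mid S\cap A_k=R].$$
Say that $x$ *leads* at $(k,R,t)$ if $a_{k,R}(x,t)\ge0.6$. We have $M_{k,x}\ge M-\mathbb 1\{h_k\ne x\}$. Hence $h_k(S)$ leads at $(k,S\cap A_k,t)$ whenever $k$ is not bad and $\mathbb E_t[M\mid S\cap A_k]\ge0.85$. Thus
$$\mathbb P_t\big(h_k(S)\text{ leads at }(k,S\cap A_k,t)\text{ for all }k\big)\ge1-10800\,\eta(t).\tag{A.8}$$

*Step 3: gluing the densities.* Let $y^*$ attain the maximum in $M_{k,x}(S)$. For $j\notin S\cup A_k$, the shift in $\varphi_{S,j}$ leaves coordinate $k$ unchanged. Therefore
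$$M_{k,x}(S\cup\{j\})\ge\varphi_{S,j}(y^*)=M_{k,x}(S)+\delta_j(S)(y^*).$$
Summing over these $j$ and using (A.5), we obtain
$$\sum_{j\notin S\cup A_k}\Delta_jM_{k,x}(S)\ge-\sum_{j\in A_k\setminus S}\|\delta_j(S)\|.$$
The right side involves only the players of group $k$, which is why the final bound has no factor $K$. By (A.4),
$$\partial_t\,a_{k,R}(x,t)\ge-\Lambda_{k,R}'(t),\qquad\Lambda_{k,R}(t)=\int_0^t\sum_{j\in A_k\setminus R}\mathbb E_s\big[\|\delta_j\|\,\big|\,S\cap A_k=R\big]\frac{ds}{1-s}.\tag{A.9}$$
Lemma A.1 and (A.6) provide constants $m_{k,R}$ with
$$\sum_k\int_0^1\mathbb E_t\big[(\Lambda_{k,S\cap A_k}(t)-m_{k,S\cap A_k})^2\big]\frac{dt}{\sigma(t)}\le4\varepsilon.\tag{A.10}$$

Suppose $x$ leads at $(k,R,t)$ and $x'\ne x$ leads at $(k,R,t')$, where $t\le t'$. Since $M_{k,x}+M_{k,x'}\le1$, we have $a_{k,R}(x,t')\le0.4$. Then (A.9) forces $\Lambda_{k,R}(t')-\Lambda_{k,R}(t)\ge0.2$. Consequently, at most one value ever leads at the times $t$ with $|\Lambda_{k,R}(t)-m_{k,R}|<0.1$. Call this value $f_k(R)$, and set $f_k(R)=0$ if there is none.

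Define $\mu(S)=\nu(\mathcal Q)-\sum_kf_k(S\cap A_k)$. By (A.7), (A.8) and Markov's inequality,
$$\mathbb P_t(\nu\ne\mu)\le10800\,\eta(t)+100\sum_k\mathbb E_t\big[(\Lambda_{k,S\cap A_k}(t)-m_{k,S\cap A_k})^2\big].$$
Integrate against $dt/\sigma(t)$. By (A.2), (A.6) and (A.10), we get $d_0(\nu)\le11200\,\varepsilon$. □

### A.3 Proof of Corollary 2.2

(a) Theorem 2.1 gives $\varepsilon>\gamma/c$. The probability in question is
$$\sum_y\varphi_\emptyset(y)^n\le\|\varphi_\emptyset\|^n=(1-\varepsilon)^{n/2}\le\beta.$$

(b) Put $r=\gamma/(2c)$. Let $r_i$ be the conditional probability that a fresh marginal vector lies outside the affine hull of the first $i$ sampled ones. This sequence is non-increasing. While $r_i>r$, the next draw raises the dimension of the hull with conditional probability above $r$, and the dimension never exceeds $q$. Hence
$$\mathbb P(r_n>r)\le\mathbb P\big(\mathrm{Bin}(n-1,r)\le q\big)\le2^q(1-r/2)^{n-1}\le\beta .$$
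If the totals of a partition agree on the sample, they are constant on its affine hull. On the event $r_n\le r$, every such partition therefore has $\varepsilon\le2r=\gamma/c$, and Theorem 2.1 applies. □

### A.4 Proof of Theorem 3.1

We compute the Hoeffding decomposition [13] of $u^\top B_\pi$ in the arrival times. Let $\xi_U(t)=\prod_{i\in U}(\mathbb 1\{T_i<t\}-t)$, so that $\mathbb E[\xi_U(s)\xi_U(t)]=\kappa(s,t)^{|U|}$. Define
$$J_U(g)=\int_0^1g(t)\xi_U(t)\,dt,\qquad Y_{U,j}=D_U(T_j)\,\xi_{U\setminus\{j\}}(T_j)-J_{U\setminus\{j\}}(D_U)\quad(j\in U).$$
Both variables depend only on $(T_i)_{i\in U}$, and they integrate to zero in each of these times. Variables belonging to different sets $U$ are therefore orthogonal.

By (3.1), $B_{\pi,j}=\sum_{U\ni j}D_U(T_j)\xi_{U\setminus\{j\}}(T_j)$. So the $U$-component of $u^\top B_\pi$ is
$$\sum_{j\in U}u_jY_{U,j}+J_U\Big(\sum_{j\notin U}u_jD_{U\cup\{j\}}\Big).$$
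For $U\ne\emptyset$ this vanishes at $u=\mathbf 1$, because $\mathbf 1^\top B_\pi$ is constant. We may thus replace $u$ by $u-\bar u_U\mathbf 1$, and the component equals
$$\sum_{j\in U}(u_j-\bar u_U)Y_{U,j}+J_U(G_U).\tag{A.11}$$

Put $\omega_U=\iint D_U(s)D_U(t)\kappa(s,t)^{|U|-1}ds\,dt$. The second term of $Y_{U,j}$ is the average of the first over $T_j$, so $\mathbb E[Y_{U,j}^2]=\theta_U-\omega_U$.

For $i\ne j$ in $U$, only the two first terms contribute to $\mathbb E[Y_{U,i}Y_{U,j}]$. Given $T_i=s$ and $T_j=t$, the factors from players $i$ and $j$ multiply to
$$(\mathbb 1\{t<s\}-s)(\mathbb 1\{s<t\}-t)=-\kappa(s,t).$$
Each other player of $U$ contributes $\kappa(s,t)$ in expectation. Hence $\mathbb E[Y_{U,i}Y_{U,j}]=-\omega_U$.

By symmetry, $\mathbb E[Y_{U,j}J_U(G_U)]$ is the same for all $j\in U$. The coefficients $u_j-\bar u_U$ sum to zero, so (A.11) has variance
$$\theta_U\sum_{j\in U}(u_j-\bar u_U)^2+\mathbb E[J_U(G_U)^2].$$
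Summing over $U\ne\emptyset$ proves (3.3) and $L\preceq V$.

For the upper bound, let $m=|U|$. We have $\kappa\ge0$ and $\int_0^1\kappa(s,t)^mds=\sigma(t)^m/(m+1)$. Using $2G_U(s)G_U(t)\le G_U(s)^2+G_U(t)^2$, we get
$$\mathbb E[J_U(G_U)^2]\le\frac1{m+1}\int_0^1G_U^2\,\sigma^m\,dt.\tag{A.12}$$

Let $m\ge2$. Since $u_j-\bar u_U=\frac{m+1}m(u_j-\bar u_{U\cup\{j\}})$ for $j\notin U$, Cauchy–Schwarz bounds (A.12) by
$$\frac{q(m+1)}{m^2}\sum_{j\notin U}(u_j-\bar u_{U\cup\{j\}})^2\,\theta_{U\cup\{j\}}.$$
The prefactor is at most $q$. The sum over all $U$ of size $m$ is therefore at most $q$ times the contribution of the sets of size $m+1$ to (3.2).

For $m=1$, write $G_{\{i\}}=\sum_{j\ne i}a_{ij}$ with the antisymmetric array $a_{ij}=(u_j-u_i)D_{\{i,j\}}$. Then $\sum_iG_{\{i\}}=0$, and
$$\sum_iG_{\{i\}}^2=\sum_{i<j}a_{ij}(G_{\{i\}}-G_{\{j\}})\le\Big(\sum_{i<j}a_{ij}^2\Big)^{1/2}\Big(q\sum_iG_{\{i\}}^2\Big)^{1/2}.$$
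So the singletons contribute at most $\frac q2\sum_{i<j}(u_i-u_j)^2\theta_{\{i,j\}}$, which is $q$ times the contribution of the pairs to (3.2). Altogether, $V\preceq(q+1)L$. □

### A.5 Proof of Theorem 4.1

Let $H_k(S)$ be the expectation of $\sum_{j\in A_k\setminus S}B_{\pi,j}$, given that $\pi$ starts with the players of $S$. Then $\sum_kH_k=\nu(\mathcal Q)-\nu$. When $j$ joins $S$, the conditional expectation of $X_{\pi,k}$ changes by
$$\delta^k_j(S)=\mathbb 1\{j\in A_k\}\,\Delta_j\nu(S)+\Delta_jH_k(S).$$
As in (A.5) and (A.6), the martingale property gives
$$\sum_{j\notin S}\delta_j^k(S)=0,\qquad s_k^2=\sum_j\int_0^1\mathbb E_t[(\delta_j^k)^2]\,dt.$$

Fix $k$, and put $\Lambda_R(t)=\mathbb E_t[H_k\mid S\cap A_k=R]$. By (A.4) and the first identity,
$$\Lambda_R'(t)=-\frac1{1-t}\sum_{j\in A_k\setminus R}\mathbb E_t[\delta_j^k\mid S\cap A_k=R].$$
Apply Lemma A.1 with $g_j=|\delta_j^k|$, and set $f_k(S)=m_{S\cap A_k}$. Under $\mathbb P_t$, the functions $H_k-\Lambda_{S\cap A_k}(t)$ and $\Lambda_{S\cap A_k}(t)-f_k$ are orthogonal. We bound the first by (A.3) and the second by the lemma:
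$$\int_0^1\mathbb E_t[(H_k-f_k)^2]\frac{dt}{\sigma(t)}\le\sum_{j\notin A_k}\int_0^1\mathbb E_t[(\delta_j^k)^2]\,dt+4\sum_{j\in A_k}\int_0^1\mathbb E_t[(\delta_j^k)^2]\,dt\le4s_k^2.\tag{A.13}$$
For $\mu=\nu(\mathcal Q)-\sum_kf_k$, the triangle inequality and (A.2) give (4.1).

To prove (4.2), let $r=\nu-\mu$, and let $g(s)$ be the mean of $r$ over the coalitions of size $s$. Under every $\mathbb P_t$, $g(|S|)$ is the conditional expectation of $r$ given $|S|$. So the left side of (4.2) is at most
$$\int_0^1\operatorname{Var}_t(r)\,\frac{dt}{\sigma(t)}=\sum_{U\ne\emptyset}\theta_U(r).$$
For crossing $U$ we have $\theta_U(r)=\theta_U(\nu)$. By (3.4), these terms add up to at most $\sum_ks_k^2$.

For the other terms, consider the seminorm $|F|_k=\big(\sum_{\emptyset\ne U\subseteq A_k}\theta_U(F)\big)^{1/2}$. It vanishes on constants and on $f_l$ for $l\ne k$. Hence
$$|r|_k=|\nu+f_k|_k\le|\nu+H_k|_k+|H_k-f_k|_k .$$
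The last term is at most $2s_k$ by (A.13). For $j\in A_k$ we have $\Delta_j(\nu+H_k)=\delta_j^k$, so
$$|\nu+H_k|_k^2\le\sum_{j\in A_k}\sum_{U\ni j}\theta_U(\nu+H_k)=\sum_{j\in A_k}\int_0^1\mathbb E_t[(\delta^k_j)^2]\,dt\le s_k^2.$$
Thus $|r|_k^2\le9s_k^2$. Summing over $k$ and adding the crossing terms gives (4.2). □
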